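# Square-root Learning Bounds for Risk-sensitive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive learning replaces the expected loss by a measure that emphasizes high or low losses. For optimized certainty equivalents (OCE), Lee, Park and Shin bound the excess risk of the empirical minimizer by $L$ times a Rademacher average, where $L$ is the Lipschitz constant of the disutility. We show that this linear dependence becomes a square root once the Rademacher average is maximized over resamples of the $n$ training points. For every bounded hypothesis space and every OCE, the factor is at most of order $\sqrt{L\log L\log n}$. The $\log n$ disappears under a uniform entropy condition, and both logarithms disappear for the entropic risk. We prove matching lower bounds for all proper learners. In particular, both logarithms are necessary for the conditional value-at-risk when $L^2\le n\le\exp(L^{0.9})$. All results also hold for inverted OCEs.

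## 1 Introduction

Learning objectives that weight samples according to their losses are used for fairness, robustness and noisy-label handling. Many of them are optimized certainty equivalents [2] or inverted versions of these. Lee, Park and Shin [11] gave a guarantee for the whole family: the usual Rademacher bound holds after multiplication by the Lipschitz constant $L$ of the disutility.

This factor is large in the cases of most interest. It equals $1/\alpha$ for the conditional value-at-risk (CVaR) at level $\alpha$, and $e^{\gamma M}$ for the entropic risk of losses in $[0,M]$. Recent bounds for general hypothesis spaces keep the linear dependence [4, 15]. For finite spaces, however, the CVaR rate scales as $1/\sqrt{n\alpha}$ [13]. Extending this rate is difficult because the samples in the tail change with the hypothesis, and a small Rademacher average does not limit the number of possible tails.

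We obtain the square-root dependence for arbitrary hypothesis spaces, with no change to the learning algorithm (Table 1).

- Theorem 4 replaces $L$ by $\sqrt{L\log L\log n}$, simultaneously for all disutilities with Lipschitz constant at most $L$. The complexity measure is a data-dependent *resampled* Rademacher average, which obeys every distribution-free estimate of the ordinary one.
- Theorem 5 replaces $e^{\gamma M}$ by $e^{\gamma M/2}$ for the entropic risk, with no logarithmic loss.
- Theorem 6 shows that these factors are optimal in the ranges listed in Table 1. It also shows that a change of complexity measure is unavoidable: in front of the ordinary expected Rademacher average, the factor $L$ is necessary.

Appendix A contains the proofs, and Appendix B discusses related work.

**Notations.** We write $[t]_+=\max\{t,0\}$, $[n]=\{1,\dots,n\}$ and $Pf=\mathbb E_Pf(Z)$. Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The $\epsilon_i$ are independent uniform signs. The letters $C,c$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless a base is shown.

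**Table 1.** Factor multiplying the complexity, for large $L$. In [11] it is $L$ in every row.

| Risk | Hypothesis space | Factor | Matching lower bound |
|---|---|---|---|
| Any OCE | Arbitrary | $\sqrt{L\log L\log n}$ | CVaR, $L^2\le n\le e^{L^{0.9}}$ |
| Any OCE | Pseudo-dimension $d$ | $\sqrt{L\log L}$ | CVaR, $n\ge dL\log L$ |
| Entropic | Arbitrary | $\sqrt L$ | $n\ge L^2$ |

## 2 Measures of risk and complexity

Let $\mathcal F$ be a space of measurable loss functions $f:\mathcal Z\to[0,M]$, taken countable to avoid measurability issues. The learner receives an i.i.d. sample $Z^n$ from an unknown distribution $P$. The empirical distribution is $P_n$.

### 2.1 Risk measures: OCEs and inverted OCEs

A *disutility* is a nondecreasing closed convex function $\phi$ with $\phi(0)=0$ and $1\in\partial\phi(0)$. We assume that its Lipschitz constant $\mathrm{Lip}(\phi)$ on $[-M,M]$ is finite. The OCE and the inverted OCE are

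$$\mathrm{oce}(f;P)=\inf_{\lambda\in\mathbb R}\{\lambda+P\phi(f-\lambda)\},\qquad \overline{\mathrm{oce}}(f;P)=M-\mathrm{oce}(M-f;P).\tag{1}$$

The infimum is attained in $[0,M]$ [11]. The choice $\phi(t)=[t]_+/\alpha$ gives CVaR. The choice $\phi(t)=(e^{\gamma t}-1)/\gamma$ gives the entropic risk $\gamma^{-1}\log Pe^{\gamma f}$.

Let $\hat f$ minimize $\mathrm{oce}(\cdot;P_n)$ over $\mathcal F$, and write

$$\mathcal E(f)=\mathrm{oce}(f;P)-\inf_{f'\in\mathcal F}\mathrm{oce}(f';P).$$

The *inverted version* of a statement uses $\overline{\mathrm{oce}}$ in both definitions.

### 2.2 Complexity measures: resampled Rademacher averages

Let $\mathfrak R_n(\mathcal F(Z^n))=\mathbb E_\epsilon\sup_f\frac1n\sum_i\epsilon_if(Z_i)$. The OCE guarantee of [11] states that, with probability at least $1-\delta$,

$$\mathcal E(\hat f)\le \mathrm{Lip}(\phi)\Big(4\,\mathbb E\mathfrak R_n(\mathcal F(Z^n))+\frac{2M(2+\sqrt{\log(2/\delta)})}{\sqrt n}\Big).\tag{2}$$

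An OCE reweights the samples, so we allow the complexity measure to do the same.

**Definition 1 (Resampled Rademacher average).** Set

$$\mathfrak R_n^*=\max_{i_1,\dots,i_n\in[n]}\mathfrak R_n(\mathcal F(Z_{i_1},\dots,Z_{i_n})),\qquad \bar{\mathfrak R}_n=\mathfrak R^*_n+\mathbb E\mathfrak R_n^*+\frac M{\sqrt n}.$$

We always have $\bar{\mathfrak R}_n\le2\mathfrak W_n$, where

$$\mathfrak W_n=\sup_{z^n}\mathfrak R_n(\mathcal F(z^n))+\frac M{\sqrt n}.$$

Thus VC bounds apply to $\bar{\mathfrak R}_n$, as do norm-based bounds for kernel methods and neural networks with bounded inputs.

## 3 Square-root guarantees for empirical OCE minimizers

Throughout, $\delta\in(0,1]$. We say that $\mathcal F$ has *entropy $(d,p)$*, with $d\ge1$ and $1\le p<2$, if its covering numbers satisfy

$$\log N(\mathcal F,L_2(Q),\varepsilon)\le d(M/\varepsilon)^p$$

for all finitely supported $Q$ and all $\varepsilon\in(0,M]$. Pseudo-dimension $d$ implies entropy $(Cd,1)$ [8].

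### 3.1 OCE guarantee via relative deviations

The key lemma shows that a tail of small mass is estimated more accurately, uniformly over hypotheses (see Appendix A.2).

**Lemma 2 (Relative deviation of tails).** Fix $L\ge1$ and let

$$\zeta=C\Big(\sqrt{\log(eL)\log(en)}\;\bar{\mathfrak R}_n+M\sqrt{\log(2/\delta)/n}\Big).$$

With probability at least $1-\delta$, all $f\in\mathcal F$ and $u\in[0,M]$ satisfy

$$\big|(P-P_n)[f-u]_+\big|\le\zeta\sqrt{P(f>u)+P_n(f>u)+1/L}.\tag{3}$$

Under entropy $(d,p)$, one may instead take $\zeta=C_pM\sqrt{(d\log(eL)+\log(2/\delta))/n}$, where $C_p$ depends only on $p$.

An optimal $\lambda$ in (1) controls only one of the two tail masses in (3), and the two need not be comparable. We control both by moving along the segment from $P_n$ to $P$ (see Appendix A.3).

**Lemma 3 (Interpolation).** If $f$ satisfies (3) for all $u\in[0,M]$, then

$$|\mathrm{oce}(f;P)-\mathrm{oce}(f;P_n)|\le4\zeta\sqrt L$$

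for every disutility with $\mathrm{Lip}(\phi)\le L$.

The two lemmas give the main result (see Appendix A.4).

**Theorem 4 (OCE guarantee).** Fix $L\ge1$. With probability at least $1-\delta$, simultaneously for all disutilities with $\mathrm{Lip}(\phi)\le L$,

$$\mathcal E(\hat f)\le C\sqrt{L\log(eL)\log(en)}\;\bar{\mathfrak R}_n+CM\sqrt{\frac{L\log(2/\delta)}n}.\tag{4}$$

If $\mathcal F$ has entropy $(d,p)$, the right side may be replaced by

$$C_pM\sqrt{\frac{L\,(d\log(eL)+\log(2/\delta))}n}.\tag{5}$$

The same bounds hold for $\sup_f|\mathrm{oce}(f;P)-\mathrm{oce}(f;P_n)|$, and the inverted versions hold as well.

For example, let $M=1$ and $\mathfrak W_n=O(n^{-1/2})$, as for Lipschitz losses of bounded kernel predictors. For excess CVaR $\varepsilon$ at constant confidence, (2) asks for order $(\alpha\varepsilon)^{-2}$ samples. Theorem 4 asks for order $\alpha^{-1}\varepsilon^{-2}\log(e/\alpha)\log(e/(\alpha\varepsilon))$.

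### 3.2 Entropic guarantee via nested covers

CVaR constrains a single level set of the loss. The entropic risk constrains all of them, and this removes both logarithms (see Appendix A.5).

**Theorem 5 (Entropic guarantee).** For the entropic risk with $\gamma M\ge1$, with probability at least $1-\delta$,

$$\mathcal E(\hat f)\le Ce^{\gamma M/2}\Big(\bar{\mathfrak R}_n+\frac1\gamma\sqrt{\frac{\log(2/\delta)}n}\Big).$$

The same bound holds for the uniform deviation, and the inverted versions hold as well.

When $\gamma M<1$, the factor in (2) is already a constant.

### 3.3 Lower bounds via a multiscale construction

A *proper learner* is any possibly randomized map from samples to $\mathcal F$. We call $\mathcal F$ *$\Delta$-hard* if every proper learner has expected excess risk at least $\Delta$ under some $P$. The next theorem is proved in Appendix A.6.

**Theorem 6 (Lower bounds).** Let $L$ exceed an absolute constant. For each statement below, and for its inverted version, there is a finite space $\mathcal F$ with the stated property.

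1. For CVaR with $\alpha=1/L$ and $n\ge L^2$, the space is $c\Lambda\mathfrak W_n$-hard, where
$$\Lambda=\begin{cases}\sqrt{L\log L\log n},& n\le\exp(L^{0.9}),\\ \min\{L,\sqrt{L\log n/\log L}\},& n>\exp(L^{0.9}).\end{cases}$$
2. For CVaR with $\alpha=1/L$, an integer $d\ge1$ and $n\ge dL\log L$, the space has pseudo-dimension $d$ and is $cM\sqrt{dL\log L/n}$-hard. Under the hard distribution, the expected excess risk is also at least $cL\,\mathbb E\mathfrak R_n(\mathcal F(Z^n))$.
3. For the entropic risk with $e^{\gamma M}=L$ and $n\ge L^2$, the space is $c\sqrt L\,\mathfrak W_n$-hard.

By (2), (4) and part 1, the optimal factor in front of $\mathfrak W_n$ has order

$$\min\{L,\sqrt{L\log L\log n}\}$$

for $L^2\le n\le\exp(L^{0.9})$ and for $n\ge L^L$. Between these ranges, the upper and lower bounds differ by at most a factor $C\log L$. Part 2, with $d$ large, shows that (4) would be false with the ordinary expected Rademacher average.

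## 4 Summary and future directions

We have (a) reduced the dependence of the general OCE guarantee on $L$ to a square root, (b) removed all logarithms for the entropic risk, and (c) shown that the logarithms are necessary for CVaR. The exact order for $\exp(L^{0.9})<n<L^L$ remains open, as does a formula for the optimal factor of each individual disutility. Our lower bounds do not cover learners whose output may lie outside $\mathcal F$.

## A Omitted proofs

### A.1 Standard facts

For a bounded set $T\subset\mathbb R^n$, define

$$\mathsf b(T)=\mathbb E\sup_{t\in T}\langle\epsilon,t\rangle,\qquad \mathsf r(T)=\sup_{\|a\|\le1}\mathbb E\sup_{t\in T}\sum_ia_i\epsilon_it_i.$$

Both are zero for the empty set by convention.

**(F1) Contraction** [10; 16, Lemma 26.9]. Applying a $K$-Lipschitz function to each coordinate multiplies $\mathsf b$, and hence $\mathsf r$, by at most $K$. The functions may differ between coordinates.

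**(F2)** For any indices $i_1,\dots,i_d$, repetitions allowed, $\mathbb E\sup_t\sum_l\epsilon_lt_{i_l}\le\sqrt d\,\mathsf r(T)$.

Indeed, the sums $\xi_i=\sum_{l:i_l=i}\epsilon_l$ are independent and symmetric. Condition on their absolute values and use $\mathbb E\|\xi\|\le\sqrt d$.

**(F3)** $\mathsf r(\mathcal F(Z^n))\le\sqrt{8n}\,\mathfrak R_n^*$.

Given $a$, let $\xi_i$ be a sum of $\lceil na_i^2\rceil$ independent signs. At most $2n$ signs are used, so $\mathbb E_\xi\sup_f\sum_i\xi_if(Z_i)\le2n\mathfrak R_n^*$. Khintchine's inequality gives $\mathbb E|\xi_i|\ge\sqrt{n/2}\,|a_i|$. Jensen's inequality and (F1) now give the claim.

**(F4) Concentration** [3, Theorem 6.7]. If $\|t\|\le\sigma$ on $T$, then for $x>0$,

$$\Pr\Big[\sup_t\langle\epsilon,t\rangle>\mathsf b(T)+x\Big]\le e^{-x^2/(8\sigma^2)}.$$

If also $T=T_1\cup\dots\cup T_N$, a union bound and integration give $\mathsf b(T)\le\max_j\mathsf b(T_j)+C\sigma\sqrt{\log N}$.

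### A.2 Proof of Lemma 2

We use four technical lemmas, proved in Appendix A.7.

**Lemma 7 (Covering).** Let $I\subset[n]$, $k>0$ and $\eta\in(0,1)$. Suppose each $t$ in an index set $T$ has a set $A_t\subset I$ with $|A_t|\le k$, and a vector $w_t\in[0,1]^n$ equal to $1$ on $A_t$. Suppose $\mathsf r(\{w_t\})\le\rho$. Then $T$ can be split into $N$ groups, where

$$\log N\le C(1+\rho^2/\eta^2)\log\big(e+|I|/(\eta k)\big),$$

so that for each group some $t'\in T$ satisfies $|A_t\setminus\operatorname{supp}w_{t'}|\le\eta k$ for all $t$ in the group.

**Lemma 8 (One scale).** Consider a family of pairs $(x,v)\in[0,1]^I\times[0,1]^I$ with $v=1$ on $\operatorname{supp}x$ and $|\operatorname{supp}v|\le k$. If $\rho\ge1$ and $\mathsf r(\{x\}),\mathsf r(\{v\})\le\rho$, then

$$\mathsf b(\{x\})\le C\rho\sqrt{k\log(e+|I|/k)}.$$

**Lemma 9 (Peeling).** Let $x(t)\in\mathbb R^n$ and $k(t)\in[0,n]$ satisfy $\|x(t)\|^2\le G^2k(t)$. Let $0<\kappa\le n$, and suppose $\mathsf b(\{x(t):k(t)\le k\})\le A\sqrt k$ for all $k\ge\kappa$. With probability at least $1-\delta$, all $t$ satisfy

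$$|\langle\epsilon,x(t)\rangle|\le C\Big(A+G\sqrt{\log\tfrac{en}{\kappa\delta}}\Big)\sqrt{k(t)+\kappa}.$$

**Lemma 10 (Symmetrization).** Let $A,B,G\ge0$, and consider a family of pairs of functions $(g,h)$ with $0\le h\le1$ and $g^2\le G^2h$. Suppose that for every $z^n$ and $\delta$, with probability at least $1-\delta$ over the signs, all pairs satisfy

$$\Big|\sum_i\epsilon_ig(z_i)\Big|\le\Big(A\,\mathsf r(\mathcal F(z^n))+B+G\sqrt{\log(2/\delta)}\Big)\sqrt{\sum_ih(z_i)+n/L}.$$

Then, with probability at least $1-\delta$ over $Z^n$, all pairs satisfy

$$|(P-P_n)g|\le C\Big(A(\mathfrak R_n^*+\mathbb E\mathfrak R_n^*)+\frac{B+G\sqrt{\log(2/\delta)}}{\sqrt n}\Big)\sqrt{Ph+P_nh+1/L}.$$

We verify the hypothesis of Lemma 10 for $g=[f-u]_+$ and $h=\mathbf 1\{f>u\}$. Fix $z^n$ and put

$$T=\{(f(z_i)-u)_i:f\in\mathcal F,\ u\in[0,M]\},\qquad k(t)=|\{i:t_i>0\}|.$$

Note that $\mathsf r(T)\le\mathsf r(\mathcal F(z^n))+M$.

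*Decomposition.* Let $\Delta_j=2^{1-j}M$ and $J=1+\lceil\log_2\sqrt n\rceil$. Define two continuous piecewise linear functions for each $j$:

- the tent $\psi_j$ vanishes outside $(\Delta_j/2,2\Delta_j)$ and has its peak $\psi_j(\Delta_j)=\Delta_j$;
- the trapezoid $\chi_j$ equals $1$ on $[\Delta_j/2,2\Delta_j]$ and vanishes outside $(\Delta_j/4,4\Delta_j)$.

Their Lipschitz constants are $2$ and $4/\Delta_j$. We have $\sum_{j\le J}\psi_j(y)=y$ on $[\Delta_J,M]$, and for every $y\le M$,

$$0\le[y]_+-\sum_{j\le J}\psi_j(y)\le\frac M{\sqrt n}\mathbf 1\{y>0\}.\tag{6}$$

Let $k_j(t)=|\operatorname{supp}\chi_j(t)|$. A positive number lies in at most four of the intervals $(\Delta_j/4,4\Delta_j)$, so $\sum_jk_j(t)\le4k(t)$.

*Each scale.* Let $T_j$ be $T$ with all coordinates clipped to $[0,4\Delta_j]$, and let $r_j=\Delta_j+\mathsf r(T_j)$. Clipping changes neither $\psi_j(t)$ nor $\chi_j(t)$. By (F1), Lemma 8 therefore applies with $x=\psi_j(t)/\Delta_j$, $v=\chi_j(t)$ and $\rho=4r_j/\Delta_j$. For $k\ge\kappa_j:=n/(Lj^2)$, it gives

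$$\mathsf b(\{\psi_j(t):k_j(t)\le k\})\le Cr_j\sqrt{k\log(eLj)}.$$

Apply Lemma 9 with $G=\Delta_j$ and failure probability $\delta/(2j^2)$. With probability at least $1-\delta$, for all $j$ and $t$,

$$|\langle\epsilon,\psi_j(t)\rangle|\le C\Big(r_j\sqrt{\log(eLj)}+\Delta_j\sqrt{\log(2/\delta)}\Big)\sqrt{k_j(t)+\kappa_j}.$$

*Summation.* The remainder in (6) contributes at most $Mk(t)/\sqrt n\le M\sqrt{k(t)}$. Cauchy–Schwarz over $j$ gives

$$|\langle\epsilon,[t]_+\rangle|\le C\big(\Gamma+M\sqrt{\log(2/\delta)}\big)\sqrt{k(t)+n/L},\qquad\Gamma^2=\sum_{j\le J}r_j^2\log(eLj).\tag{7}$$

Suppose $J\le L$. Since $r_j\le\mathsf r(T)+M$,

$$\Gamma\le C\big(\mathsf r(\mathcal F(z^n))+M\big)\sqrt{\log(eL)\log(en)}.\tag{8}$$

Suppose instead $J>L$. For $k\ge n/L$, (F1) and (F2) give $\mathsf b(\{[t]_+\})\le\sqrt n\,\mathsf r(T)\le\mathsf r(T)\sqrt{Jk}$. Lemma 9, applied directly to $[t]_+$, then gives (7) with $\Gamma$ replaced by the right side of (8). In both cases Lemma 10 yields the first claim.

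*Entropy $(d,p)$.* For a unit vector $a$, let $Q$ put mass $a_i^2$ on $z_i$. Discretizing $u$ shows that $T_j$ has $L_2(Q)$-entropy at most $Cd(M/\varepsilon)^p$. Its diameter is at most $\min\{M,4\Delta_j\}$. Dudley's entropy integral [3, Chapter 13] gives

$$r_j\le C_p\sqrt d\,M\,2^{-j(1-p/2)}.$$

Hence $\Gamma\le C_pM\sqrt{d\log(eL)}$, and Lemma 10 with $A=0$ yields the second claim. ∎

### A.3 Proof of Lemma 3

On $[-M,M]$ we can write

$$\phi(t)=\phi(-M)+\int[t-s]_+\,\nu(ds),$$

where $\nu$ is a nonnegative measure on $[-M,M)$ of total mass $\mathrm{Lip}(\phi)\le L$. Use this formula to redefine $\phi$ on all of $\mathbb R$. The result is a disutility. It has the same OCE, since the infimum in (1) is attained in $[0,M]$.

Inequality (3) extends to every real $u$. For $u>M$, its left side vanishes. For $u<0$, its left side equals that at $u=0$, and its right side is no smaller.

Let $Q_\tau=\tau P+(1-\tau)P_n$ and $H(\tau)=\mathrm{oce}(f;Q_\tau)$, with minimizer $\lambda_\tau$. The right derivative in $\lambda$ is nonnegative at a minimizer, so

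$$\int Q_\tau(f>\lambda_\tau+s)\,\nu(ds)\le1.$$

With $\underline\tau=\min\{\tau,1-\tau\}$, it follows that $\int(P+P_n)(f>\lambda_\tau+s)\,\nu(ds)\le1/\underline\tau$.

The function $H$ is a minimum of affine functions with bounded slopes, so it is Lipschitz. Where it is differentiable, its derivative is the slope of a minimizing affine function:

$$H'(\tau)=\int(P-P_n)[f-\lambda_\tau-s]_+\,\nu(ds).$$

By (3) and Cauchy–Schwarz,

$$|H'(\tau)|\le\zeta\sqrt{L(1/\underline\tau+1)}\le\zeta\sqrt{2L/\underline\tau}.$$

The last expression integrates over $(0,1)$ to $4\zeta\sqrt L$. ∎

### A.4 Proof of Theorem 4

The event in Lemma 2 does not depend on $\phi$. On it, Lemma 3 bounds the uniform deviation by $4\zeta\sqrt L$. The excess risk of an empirical minimizer is at most twice the uniform deviation. For the inverted version, use (1) and apply the deviation bound to $M-\mathcal F$, which has the same Rademacher averages and covering numbers. ∎

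### A.5 Proof of Theorem 5

Let $L=e^{\gamma M}$. Fix $z^n$ and put $\rho=\gamma\,\mathsf r(\mathcal F(z^n))+\sqrt{\log(eL)}$. Let $\psi(y)=[e^{-y}-e^{-1}]_+$ for $y\ge0$. We abbreviate $\{i:t_i<s\}$ to $\{t<s\}$.

**Claim.** Let $K\ge n/L$. Suppose $T\subset[0,\infty)^n$ is bounded, $\mathsf r(T)\le\rho$, and $|\{t<s\}|\le Ke^s$ for all $t\in T$ and $s>0$. Then $\mathsf b(\psi(T))\le C\rho\sqrt K$.

*Nested covers.* Let $K_j=e^2K2^{-j}$. We construct successively finer partitions of $T$. Each group at stage $j$ carries a set $I_j$ such that $|\{t<2\}\setminus I_j|\le K_j$ throughout the group. Stage $0$ has one group, with $I_0=\emptyset$.

Fix a group at stage $j$, and put $A_t=\{t<2\}\setminus I_j$. Let $l_1\ge2$ be the least integer with $Ke^{2^{l_1+1}}\ge n$. Then $2^{l_1}\le\max\{4,\log L\}\le4\rho^2$.

Start with $U_{l_1+1}=[n]$. For $l=l_1,\dots,2$, apply Lemma 7 within each current group, using:

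- $I=U_{l+1}$ and the sets $A_t\cap U_{l+1}$;
- $k=K_j$ and $\eta=1/(2l^2)$;
- $w_t$ obtained by applying to $t$ the linear ramp that equals $1$ on $[0,2]$ and $0$ on $[2^l,\infty)$.

By (F1), $\mathsf r(\{w_t\})\le2^{1-l}\rho$. Give each new group the set $U_l=\operatorname{supp}w_{t'}$, which has size at most $Ke^{2^l}$.

Each step leaves at most $K_j/(2l^2)$ further points of $A_t$ uncovered. Hence $|A_t\setminus U_2|\le K_j/2$, and we may set $I_{j+1}=I_j\cup U_2$. The logarithm of the number of groups created from one stage-$j$ group is at most

$$C\sum_{l=2}^{l_1}(1+\rho^2l^44^{-l})(2^l+j)\le C\rho^2(j+1).$$

*Proof of the claim.* Once $K_j<1$, the set $I_j$ contains the support of $\psi(t)$. Thus

$$\psi(t)=\sum_{j\ge0}\psi(t)\mathbf 1_{I_{j+1}\setminus I_j}.$$

Within a stage-$(j+1)$ group, apply Lemma 8 on $I_{j+1}\setminus I_j$, a set of size at most $e^4K$. Take $x=\psi(t)$, $v=\min\{1,[2-t]_+\}$ and $k=K_j$. This bounds the expected supremum of the $j$th term over that group by $C\rho\sqrt{K_j(j+1)}$.

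There are at most $\exp(C\rho^2(j+1)^2)$ such groups, and the $j$th term has squared norm at most $K_j$. By (F4), its expected supremum over $T$ is at most $C\rho(j+1)\sqrt{K_j}$. Summing over $j$ proves the claim.

*Conclusion.* Consider the vectors $t=(\gamma(M-f(z_i)))_i$, and put $k(t)=\sum_ie^{-t_i}$. For $y\ge0$,

$$e^{-y}=\sum_{l\ge0}e^{-l}\psi([y-l]_+).$$

Fix $k\ge n/L$. The vectors $[t-l]_+$ with $k(t)\le k$ satisfy the claim with $K=ke^l$. Therefore

$$\mathsf b(\{e^{-t}:k(t)\le k\})\le C\rho\sum_{l\ge0}e^{-l}\sqrt{ke^l}\le C\rho\sqrt k.$$

Apply Lemma 9 with $G=1$ and $\kappa=n/L$, and then Lemma 10 with $g=h=e^{\gamma(f-M)}$. Since $\sqrt{\log(eL)}\le2\gamma M$, with probability at least $1-\delta$ all $f$ satisfy

$$|Pg-P_ng|\le\zeta\sqrt{Pg+P_ng+1/L},\qquad\zeta=C\Big(\gamma\bar{\mathfrak R}_n+\sqrt{\log(2/\delta)/n}\Big).$$

Both $Pg$ and $P_ng$ are at least $1/L$. It follows that $|\sqrt{Pg}-\sqrt{P_ng}|\le\zeta$, and then that $|\log Pg-\log P_ng|\le2\zeta\sqrt L$. Dividing by $\gamma$ bounds the uniform deviation. The other statements follow as in Appendix A.4. ∎

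### A.6 Proof of Theorem 6

*Construction.* Choose integers $S,d\ge1$, $K\ge64$ and $2\le m\le L$. Put $D_s=dK^{s-1}$ and $q=\lceil2L/m\rceil$, so that $2L\le qm\le3L$. The instance space is

$$\mathcal Z=\{(s,i,y,x):s\in[S],\ i\in[D_s],\ y\in[q],\ x\in[m]\}.$$

We call $s$ the *level* and $(s,i,y)$ a *cell*. A hypothesis is indexed by $\theta=(\theta_1,\dots,\theta_S)$, with blocks $\theta_s\in[m]^{D_s}$. It selects cells through maps $y_s(\theta,i)\in[q]$ that depend only on $i$ and the prefix $(\theta_1,\dots,\theta_{s-1})$. Define

$$f_\theta(s,i,y,x)=\sqrt{d/D_s}\;\mathbf 1\{y=y_s(\theta,i),\ x=\theta_s(i)\}.$$

The next two lemmas are proved in Appendices A.8 and A.9. The first shows that every level adds to the excess risk. The second shows that well-separated cell maps keep the Rademacher average at the size of a single level.

**Lemma 11 (Hardness).** Let $n\ge SLD_S\log m$ and $\sigma\in\{-1,1\}$. For any cell maps and any learner $\hat\theta$, there is a distribution $P$ under which $y$ is uniform, $P(f_\theta>0)\le1/L$ for all $\theta$, and

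$$L\,\mathbb E\Big[\max_\theta\sigma Pf_\theta-\sigma Pf_{\hat\theta}\Big]\ge c\sqrt{SLd\log m/n}.$$

**Lemma 12 (Complexity).** Let $\beta_1,\dots,\beta_{S-1}\in[1/L,1]$. Suppose that, whenever $1\le j<s$ and $\theta,\theta'$ differ in their first $s-j$ blocks, the equality $y_s(\theta,i)=y_s(\theta',i)$ holds for at most $\beta_jD_s$ indices $i$. Then $\mathcal F=\{f_\theta\}$ satisfies

$$\sqrt n\,\sup_{z^n}\mathfrak R_n(\mathcal F(z^n))\le\sqrt{d\Big(1+2\sum_j\beta_j\Big)}+\sqrt{2\log(1+S^2L)}.$$

If $P(f_\theta>0)\le1/L$, the CVaR of $f_\theta$ at level $1/L$ equals $LPf_\theta$. Thus $\sigma=-1$ gives a CVaR lower bound for $\{f_\theta\}$. By (1), $\sigma=1$ gives the inverted version for $\{1-f_\theta\}$. By homogeneity, it suffices to take $M=1$ in parts 1 and 2.

*Cell maps.* Call a triple $(\ell,Q,\beta)$ *admissible* if

$$\beta\log_2(\beta Q/e)>4K^{-\ell}\log_2m.$$

For such a triple and $s>\ell$, we can assign words in $[Q]^{D_s}$ to the prefixes of length $s-\ell$ so that distinct prefixes agree in at most $\beta D_s$ positions. Indeed, with independent uniform words, a given pair fails with probability at most $(e/(\beta Q))^{\beta D_s}$. There are at most $m^{4K^{-\ell}D_s}$ pairs, so a union bound applies. For $s\le\ell$, use a constant word.

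Given several admissible triples whose alphabet sizes $Q$ have product at most $q$, let $y_s(\theta,i)$ encode the tuple of their $i$th symbols. Each triple then guarantees agreement in at most $\beta D_s$ positions for every $j\ge\ell$.

*Part 1, with $n\le\exp(L^{0.9})$.* Let $m=2^\mu$, where $\mu$ is the largest power of two with $2^\mu\le L^{1/100}$. Then $m>L^{1/200}$. Set

$$K=64,\qquad S=\lceil(\log n)/20\rceil\le L^{0.9},\qquad d=\lceil\log L\rceil.$$

Use the triples

$$(\ell,\ 2^{\ell+2+\mu/\ell},\ 2^{-\ell})\quad\text{for }\ell=1,2,4,\dots,\mu,\qquad\text{and}\qquad(\lceil\log_2L\rceil,\ 6S,\ 1/S).$$

The first triples are admissible because $32^\ell\ge4\ell$. The last is admissible because $1/S>4\mu/L^6$. The product of the alphabet sizes is at most $6Sm^6\le6L^{0.96}\le q$.

We may take $\beta_j=2^{-j/2}$ for $j\le\mu$, then $\beta_j=1/m$ for $\mu<j<\lceil\log_2L\rceil$, and $\beta_j=1/S$ afterwards. For large $L$ their sum is at most $5$. Lemma 12 gives $\mathfrak W_n\le C\sqrt{d/n}$.

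Since $L\le\sqrt n$, we have $SLD_S\log m\le Cn^{0.71}(\log n)^3\le n$. Lemma 11 gives excess risk at least $c\sqrt{L\log L\log n}\sqrt{d/n}$, as required.

*Part 1, with $n>\exp(L^{0.9})$.* Set

$$m=2,\qquad K=q=\lceil L\rceil,\qquad d=\lceil\log L\rceil,\qquad S=\min\Big\{q,\Big\lfloor\frac{\log n}{4\log L}\Big\rfloor\Big\}.$$

The single triple $(1,q,6/q)$ is admissible and gives $\sum_j\beta_j\le6$. Again $\mathfrak W_n\le C\sqrt{d/n}$. Also $SLD_S\log m\le L^3\sqrt n\le n$. Lemma 11 gives excess risk at least $c\sqrt{SL}\,\mathfrak W_n$.

*Part 2.* Take $S=1$, $m=\lfloor L\rfloor$ and $y_1\equiv1$. Each hypothesis is the indicator of one point for each $i\in[d]$, so the pseudo-dimension is $d$. Lemma 11 gives the first bound. There are $m^d$ hypotheses, each with $Pf_\theta^2\le1/L$. Bernstein's inequality and a union bound give

$$\mathbb E\mathfrak R_n(\mathcal F(Z^n))\le C\sqrt{\frac{d\log L}{Ln}}+C\frac{d\log L}n\le C\sqrt{\frac{d\log L}{Ln}},$$

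which proves the second bound.

*Part 3.* Take $S=1$, $m=2$, $y_1\equiv1$ and $d=\lceil(\gamma M)^2\rceil$. Then $n\ge L^2\ge Ld$. Define $\tilde f_\theta$, with values in $[0,M]$, by

$$e^{\gamma\tilde f_\theta}=1+\frac{L-1}2\big(\mathbf 1\{y=1\}+f_\theta\big).$$

Then $\tilde f_\theta$ is a fixed function plus $af_\theta$, for a constant $0<a\le1/\gamma$. By Lemma 12 and the choice of $d$, the space $\{\tilde f_\theta\}$ has $\mathfrak W_n\le C\gamma^{-1}\sqrt{d/n}$.

Under the distribution of Lemma 11, $Pe^{\gamma\tilde f_\theta}\le2$. The entropic risk is therefore an increasing function of $Pf_\theta$ with slope at least $(L-1)/(4\gamma)$. With $\sigma=-1$, the expected excess risk is at least

$$c\gamma^{-1}\sqrt{Ld/n}\ge c\sqrt L\,\mathfrak W_n.$$

The inverted version uses $\{M-\tilde f_\theta\}$ and $\sigma=1$. ∎

### A.7 Proofs of Lemmas 7–10

**Lemma 7.** Put all $t$ with $|A_t|\le\eta k$ in one group. Let $d=1+\lfloor16\rho^2/\eta^2\rfloor$. For each remaining $t$, call a tuple in $A_t^d$ a *certificate* if every $t'$ whose set $A_{t'}$ contains the tuple satisfies $|A_t\setminus\operatorname{supp}w_{t'}|\le\eta k$.

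Draw a uniform tuple from $A_t^d$. Let $Y$ be the supremum over $t'$ of the average of $w_{t'}$ on the tuple minus its average on $A_t$. Taking $t'=t$ shows that $Y\ge0$. Symmetrization and (F2) give $\mathbb EY\le2\rho/\sqrt d\le\eta/2$.

If the tuple is not a certificate, some $w_{t'}$ has average $1$ on the tuple and less than $1-\eta$ on $A_t$. In that case $Y>\eta$. By Markov's inequality, $t$ has at least $(\eta k)^d/2$ certificates.

Take a maximal family of indices whose sets of certificates are pairwise disjoint. It has at most $2(|I|/(\eta k))^d$ members. Every remaining $t$ shares a certificate with some member $t'$. That tuple lies in $A_{t'}$, so we may assign $t$ to $t'$. ∎

**Lemma 8.** For fixed $I$, let $B(k,\rho)$ be the supremum of $\mathsf b(\{x\})$ over all such families. It vanishes for $k<1$. Apply Lemma 7 with $A=\{v>1/2\}$, $w=\min\{2v,1\}$ and $\eta=1/16$. Each group receives a set $U$ with $|U|\le k$ and $|\{v>1/2\}\setminus U|\le k/16$.

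Within a group, the vectors $x\mathbf 1_U$ contribute at most $\rho\sqrt k$, by (F2). By (F1), the pairs

$$\big(x\mathbf 1_{I\setminus U},\ [2v-1]_+\mathbf 1_{I\setminus U}\big)$$

satisfy the hypotheses with parameters $(k/16,2\rho)$. Since $\|x\|^2\le k$, (F4) gives

$$B(k,\rho)\le B(k/16,2\rho)+C\rho\sqrt{k\log(e+|I|/k)}.$$

Iteration bounds $B(k,\rho)$ by $C\rho\sqrt k\sum_{j\ge0}2^{-j}\sqrt{\log(e+16^j|I|/k)}$, which proves the lemma. ∎

**Lemma 9.** Apply (F4), with both signs, to the sets $\{x(t):k(t)\le2^l\kappa\}$ for $0\le l\le\lceil\log_2(n/\kappa)\rceil$. Take a union bound over these at most $4n/\kappa$ events. Every $t$ belongs to one of the sets with $2^l\kappa\le2(k(t)+\kappa)$. ∎

**Lemma 10.** Let $Z'^n$ be an independent sample, with empirical distribution $P_n'$. Write $r$, $r'$ and $\tilde r$ for the values of $\mathsf r(\mathcal F(\cdot))$ on $Z^n$, on $Z'^n$ and on their concatenation. Then $\max\{r,r'\}\le\tilde r\le r+r'$. Let $\Omega$ be the event that all pairs satisfy

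$$|(P_n-P_n')g|\le\frac2{\sqrt n}\Big(A\tilde r+B+G\sqrt{\log(16/\delta)}\Big)\sqrt{P_nh+P_n'h+1/L}.$$

The right side is invariant under swaps $Z_i\leftrightarrow Z_i'$. Make these swaps at random, and apply the hypothesis to each sample with failure probability $\delta/8$. This gives $\Pr(\Omega^c)\le\delta/4$. Hence $\Pr(\Omega^c\mid Z^n)\le1/4$ with probability at least $1-\delta$.

Fix such a $Z^n$ and any pair $(g,h)$. By the inequalities of Markov and Chebyshev, each of

$$r'\le5\,\mathbb Er,\qquad P_n'h\le5Ph,\qquad|(P_n'-P)g|\le G\sqrt{5Ph/n}$$

fails with probability at most $1/5$. Since $1/4+3/5<1$, some $Z'^n$ satisfies all three together with $\Omega$. The triangle inequality and (F3) finish the proof. ∎

### A.8 Proof of Lemma 11

Let $\eta_s^2=SLD_s\log m/(6n)$, so that $\eta_s\le1/2$. Give every cell an independent uniform label $\omega(s,i,y)\in[m]$. Under $P_\omega$, draw $s$, then $i$, then $y$ uniformly, and draw $x$ with probability

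$$\frac{1+\sigma\eta_s\mathbf 1\{x=\omega(s,i,y)\}}{m+\sigma\eta_s}.$$

This probability is at most $2/m$, so $P_\omega(f_\theta>0)\le2/(qm)\le1/L$.

Let $H_s(\theta)$ be the fraction of indices $i$ with $\theta_s(i)=\omega(s,i,y_s(\theta,i))$. Choosing the blocks in order produces a $\theta$ with $H_s(\theta)=1$ for every $s$. Since $q(m+\sigma\eta_s)\le4L$,

$$\begin{aligned}L\Big(\max_\theta\sigma P_\omega f_\theta-\sigma P_\omega f_{\hat\theta}\Big)&=\sum_s\frac{L\sqrt{d/D_s}\,\eta_s\,(1-H_s(\hat\theta))}{Sq(m+\sigma\eta_s)}\\&\ge\sqrt{\frac{SLd\log m}{6n}}\cdot\frac1{4S}\sum_s(1-H_s(\hat\theta)).\end{aligned}\tag{9}$$

Fix $s$ and a prefix $\pi$ of length $s-1$. It selects $D_s$ cells at level $s$. Let $E_\pi$ be the event that $\hat\theta_s$ matches at least three quarters of their labels.

Let $P'_\omega$ be obtained from $P_\omega$ by making $x$ uniform in these cells. If the data come from $P'_\omega$, the learner's output is independent of their labels. The number of matches is then $\mathrm{Bin}(D_s,1/m)$. The binary relative entropy satisfies $\mathrm{kl}(3/4\,\|\,1/m)\ge(\log m)/6$ for all integers $m\ge2$. By Chernoff's bound, $E_\pi$ has probability at most $m^{-D_s/6}$ in this experiment.

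The selected cells have total mass $1/(Sq)$, so

$$\chi^2(P_\omega\|P_\omega')=\frac1{Sq}\cdot\frac{\eta_s^2(m-1)}{(m+\sigma\eta_s)^2}\le\frac{\eta_s^2}{Sqm}\le\frac{D_s\log m}{12n}.$$

The likelihood ratio of the two experiments therefore has second moment at most $m^{D_s/12}$. By Cauchy–Schwarz, $\Pr(E_\pi)\le m^{-D_s/24}$ in the original experiment.

There are at most $m^{D_s/(K-1)}\le m^{D_s/48}$ prefixes. Hence

$$\Pr[H_s(\hat\theta)\ge3/4]\le m^{-D_s/48}\le2^{-1/48},$$

and $\mathbb E[1-H_s(\hat\theta)]\ge c$. Insert this in (9), and choose an $\omega$ whose expected excess is at least the average. ∎

### A.9 Proof of Lemma 12

View each $f_\theta$ as a vector indexed by $\mathcal Z$. By (F2), it suffices to bound $\mathbb E\sup_\theta\sum_za_z\epsilon_zf_\theta(z)$ for a fixed $a$ with $\|a\|\le1$. Define

$$v_s(i,y)=\max_x|a_{(s,i,y,x)}|,\qquad e_s^\theta(i,y)=D_s^{-1/2}\mathbf 1\{y=y_s(\theta,i)\}.$$

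Then $\sum_s\|v_s\|^2\le1$ and $\|e_s^\theta\|=1$. For every choice of signs, level $s$ contributes at most $\sqrt d\,\langle v_s,e_s^\theta\rangle$.

For $1\le j<s$, call a prefix of length $s-j$ *$(s,j)$-heavy* if some extension $\theta$ satisfies

$$\langle v_s,e_s^\theta\rangle>\sqrt{2\beta_j}\,\|v_s\|.$$

Suppose there are $N\ge1$ such prefixes, and choose one such extension for each. The corresponding vectors $e_s^\theta$ have pairwise inner products at most $\beta_j$. Pairing their sum with $v_s$ gives

$$N\sqrt{2\beta_j}<\sqrt{N+N^2\beta_j},$$

so $N<1/\beta_j\le L$. Thus at most $S^2L$ prefixes are heavy for some pair $(s,j)$.

Given $\theta$, let $h$ be the length of its longest heavy prefix, with $h=0$ if there is none. For $s\ge h+2$, its prefix of length $h+1$ is not $(s,s-h-1)$-heavy. By Cauchy–Schwarz, the levels above $h$ contribute at most

$$\sqrt d\,\Big(\|v_{h+1}\|+\sum_{s\ge h+2}\sqrt{2\beta_{s-h-1}}\,\|v_s\|\Big)\le\sqrt{d\Big(1+2\sum_j\beta_j\Big)}.$$

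The contribution of the levels up to $h$ is determined by the heavy prefix. It is therefore one of at most $1+S^2L$ fixed Rademacher sums, each with variance at most $1$. Their expected maximum is at most $\sqrt{2\log(1+S^2L)}$. ∎

## B Related work

**Guarantees for OCE risks.** The framework, the inverted OCE and the bound (2) are due to Lee, Park and Shin [11], who refined CVaR bounds such as those of Curi et al. [5]. Burgh and Melo [4] obtain bounds of the same form for policy learning. Mulumudi et al. [15] obtain CVaR bounds with a factor $1/\alpha$ under moment assumptions, a heavy-tailed setting that we do not treat.

**Square-root dependence in special cases.** Mhammedi et al. [14] give a PAC-Bayesian CVaR bound, and Mansouri [13] proves the optimal rate $M\sqrt{\log(2|\mathcal F|)/(n\alpha)}$ for finite spaces. Aigner-Horev et al. [1] use relative VC bounds for distributionally robust classification. For finite pseudo-dimension, the CVaR case of (5) is close to what classical relative deviation bounds [12] provide. The bound (4) and Theorem 5 require no dimension or entropy assumption.

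**Origins of the techniques.** Srebro, Sridharan and Tewari [17] controlled local complexities by worst-case Rademacher averages, at the cost of higher powers of $\log n$. Foster and Rakhlin [6] found a related gain from worst-case averages in vector contraction. The certificates in Lemma 7 adapt the idea of $\varepsilon$-nets [9], and Lemmas 9 and 10 are versions of standard peeling and ghost-sample arguments.

Hanneke, Larsen and Zhivotovskiy [7] showed that proper classifiers pay a factor $\sqrt{\log(1/\tau)}$ at error level $\tau$. The one-level construction in part 2 of Theorem 6 is a variant of theirs. Part 1 links many such levels through codes, which produces the additional $\sqrt{\log n}$. The count of heavy prefixes in Lemma 12 is the usual argument behind the Johnson bound in coding theory.
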